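# The exact threshold for vanishing resolvent steps in a viscosity regularization method in $L^p$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how fast the resolvent steps $r_n$ may tend to zero, relative to the viscosity weights $\alpha_n$, in the method of Li and Zhao for an m-accretive operator and a nonexpansive mapping. The setting is a real $L^p$ space of dimension at least two, with the usual conditions on the weights. For $2<p<\infty$ the critical exponent is
$$\kappa_p=\frac{p(1+M_p^2)}{1+pM_p^2},\qquad M_p=\max_{0\le t\le1}\frac{|t-t^{p-1}|}{1+t^p}.$$
More precisely, the steps $r_n=\alpha_n^{1/\kappa_p}\exp(-(\log(1/\alpha_n))^\nu)$ give strong convergence to the selected common solution, for all problems having a common solution, if and only if $\nu\le1/2$. We have $\kappa_4=\kappa_6=3$ and $\kappa_p\to2$ as $p\to\infty$. For $1<p\le2$ the critical exponent is 2, and convergence can fail at that exponent.

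*Keywords:* Accretive operator, viscosity method, vanishing step size, discrete $p$-Laplacian, numerical radius.

*2020 MSC:* 47H06, 47H09, 47J25, 31C20.

## 1. Introduction and preliminaries

Throughout, $E=L^p$ is a real Lebesgue space with $1<p<\infty$, and $\phi(t)=|t|^{p-1}\operatorname{sgn}t$. The space $E$ is uniformly convex and uniformly smooth. Its normalized duality mapping $J(x)=\|x\|^{2-p}\phi(x)$ is uniformly continuous on bounded sets.

An operator $A\subset E\times E$ is accretive if $\int(a-b)\phi(x-y)\ge0$ for all $(x,a),(y,b)\in A$. It is m-accretive if, in addition, $I+rA$ is onto for every $r>0$. The resolvents $J_r=(I+rA)^{-1}$ are then nonexpansive on all of $E$, with fixed point set $A^{-1}(0)$.

By an *admissible problem* we mean the following data:

- an m-accretive operator $A$ such that $C=\overline{D(A)}$ is convex, with sunny nonexpansive retraction $Q_C:E\to C$;
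- a nonexpansive mapping $S:C\to C$ with $F:=\operatorname{Fix}(S)\cap A^{-1}(0)\ne\emptyset$;
- a contraction $g:C\to C$ with constant $\alpha<1$, a bounded sequence $\{e_n\}\subset E$, and a point $x_0\in C$.

The *selected solution* is the unique $x^*\in F$ with $\langle g(x^*)-x^*,J(x-x^*)\rangle\le0$ for all $x\in F$.

Building on work of Moudafi [10], Kim and Xu [7], and Chang, Lee and Chan [4], Li and Zhao [8] introduced the iteration
$$\begin{cases}y_n=\delta_nx_n+\lambda_nSJ_{r_n}x_n+\omega_nQ_Ce_n,\\ x_{n+1}=\alpha_ng(x_n)+\beta_nx_n+\gamma_ny_n.\end{cases}\tag{1.1}$$
Here $r_n>0$, and the weights lie in $(0,1)$ and satisfy

(a) $\alpha_n+\beta_n+\gamma_n=\delta_n+\lambda_n+\omega_n=1$;

(b) $\alpha_n\to0$ and $\sum\alpha_n=\infty$;

(c) $0<\liminf\beta_n\le\limsup\beta_n<1$;

(d) $\sum\omega_n<\infty$ and $\limsup\delta_n<1$.

They proved that $x_n\to x^*$ in any uniformly smooth space, provided that the increments of $\delta_n$ and $\lambda_n$ tend to zero, $r_n\to r\in(0,\infty)$, and $\operatorname{Fix}(SJ_r)=F$. In [8, Remark 2.4] they point out that the condition on $r_n$ is restrictive.

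For the Halpern iteration with a single accretive operator, Aoyama and Toyoda [1] need only $\inf r_n>0$ in uniformly convex spaces with a uniformly Gâteaux differentiable norm. The closest result on vanishing steps is due to Sulaver [12]. It concerns the Hilbert space iteration
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)WQ_{r_n}x_n,$$
where $Q_r$ is an equilibrium resolvent, $W$ is strongly quasi-nonexpansive, and $I-W$ is demiclosed at zero. There $\alpha_n=o(r_n^2)$ suffices, and a rotation followed by a projection shows that this is sharp. In $L^p$ with $p>2$, the same approach leads through the modulus of convexity to the condition $\alpha_n=o(r_n^p)$.

In this paper we find the true threshold for (1.1) in $L^p$. Let $M=M_p$ be as in the abstract. For $p>2$ put
$$m_p=\frac{p-1}{1+M^2},\qquad\sigma_p=M^2m_p=p-1-m_p,\qquad\kappa_p=\frac p{1+\sigma_p}=\frac{p(1+M^2)}{1+pM^2}.$$
Theorem 2.2 shows that, for $p>2$, conditions (a)–(d) and
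$$r_n\ge\alpha_n^{1/\kappa_p}\exp\big(-b\sqrt{\log(1/\alpha_n)}\big)$$
imply convergence, for any constant $b$. Theorem 2.3 gives a two-dimensional example showing that neither the exponent $\kappa_p$ nor the power $1/2$ of the logarithm can be improved. Both theorems also treat $1<p\le2$.

The number $M_p$ is the numerical radius of the quarter turn of $\ell_p^2$ [9]. Chiclana [5] showed that it is also the numerical index of that plane, but we do not use this fact.

We need the following lemmas.

**Lemma 1.1** (see [14]). *For $y,w\in E$ we have $\|y+w\|^2\le\|y\|^2+2\langle w,J(y+w)\rangle$. If $p\le2$, then*
$$\|y+w\|^2\ge\|y\|^2+2\langle w,Jy\rangle+(p-1)\|w\|^2.$$
*There is a continuous strictly increasing function $\psi$ with $\psi(0)=0$ such that, for $\|x\|,\|y\|\le1$ and $0\le t\le1$,*
$$\|tx+(1-t)y\|^2\le t\|x\|^2+(1-t)\|y\|^2-t(1-t)\psi(\|x-y\|).\tag{1.2}$$

For $p>2$ we also use the elementary scalar inequalities
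$$|y+w|^p\ge|y|^p+pw\phi(y)+c_0\big(|y|^{p-2}w^2+|w|^p\big),\qquad(\phi(a)-\phi(b))(a-b)\ge2^{2-p}|a-b|^p,\tag{1.3}$$
where $c_0=c_0(p)>0$. Together with accretivity, Lemma 1.1 and (1.3) give a constant $c>0$ such that, for $q=\max\{2,p\}$,
$$\|x-f\|^q-\|J_rx-f\|^q\ge c\|x-J_rx\|^q,\qquad f\in A^{-1}(0).\tag{1.4}$$
In particular, $\operatorname{Fix}(SJ_r)=F$ for every admissible problem and every $r>0$.

**Lemma 1.2** ([15]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_nb_n+c_n$, where $t_n\in[0,1]$, $\sum t_n=\infty$, $\limsup b_n\le0$, $c_n\ge0$ and $\sum c_n<\infty$. Then $a_n\to0$.*

**Lemma 1.3** ([11]; [16, Theorem 4.1 and the proof of Theorem 4.2]). *Let $C\subset E$ be closed and convex, let $W:C\to C$ be nonexpansive with a fixed point, and let $g:C\to C$ be a contraction. There is a unique $x^*\in\operatorname{Fix}(W)$ with $\langle g(x^*)-x^*,J(x-x^*)\rangle\le0$ for all $x\in\operatorname{Fix}(W)$. Every bounded sequence $\{z_n\}\subset C$ with $z_n-Wz_n\to0$ satisfies*
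$$\limsup_n\langle g(x^*)-x^*,J(z_n-x^*)\rangle\le0.$$

**Lemma 1.4.** *For all real $a,b$,*
$$M(|a|^p+|b|^p)+b\phi(a)-a\phi(b)\ge0,\tag{1.5}$$
*with equality at some $(a,b)\ne0$. If $p>2$, then $2<\kappa_p<p$.*

*Proof.* The first assertion follows from the definition of $M$ by homogeneity and symmetry. For $p>2$, Young's inequality gives $t-t^{p-1}\le\frac{p-2}{p-1}$. Hence $0<M^2\le\big(\frac{p-2}{p-1}\big)^2<\frac{p-2}p$, which gives the bounds on $\kappa_p$. $\square$

The next lemma is the main tool. Its property (i) is a nonlinear counterpart of the extension of operators on $L^p$ to functions with values in subspaces of quotients of $L^p$ [6]. Weighted graph energies play a related role in Ball's work on Lipschitz extension [2]. What we need is a graph for which the estimates (ii) and (iii) hold.

**Lemma 1.5.** *Let $p>2$. There is $K=K(p)$ such that for every $B\ge1$ there exist $s_0\in(0,1)$ and $N_0$, depending only on $p$ and $B$, with the following property. Let $N\ge N_0$ be an integer, let $0<T\le BN^2$, and put $\sigma=\sigma_p+1/N$ and $m=p-1-\sigma$. Then there are $s\in[s_0,1]$ and a $p$-homogeneous $C^1$ function $\mathcal E:\mathbb R^2\to[0,\infty)$ such that:*

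(i) *$\int\mathcal E(Wy,Wz)\le\int\mathcal E(y,z)$ for all $y,z\in E$ and every nonexpansive $W:E\to E$ with $W0=0$;*

(ii) *$(\zeta-s\xi)\,\partial_2\mathcal E(\xi,\zeta)\ge e^{-KN}|\zeta-s\xi|^p$;*

(iii) *$\partial_1\mathcal E(\xi,\zeta)=c\,\phi(\xi)-X(\xi,\zeta)$, where $c$ is a constant with $0\le c\le e^{KN+mT}$ and, for $R=|\xi|+|\zeta|$,*
$$|X(\xi,\zeta)|\le e^{KN}\big(e^{-\sigma T}R^{p-1}+|\xi|^\sigma R^m\big).$$

*Proof.* Put $\eta=1/N$, with $N$ large in terms of $p$ and $B$. The constants $K,K_0,K_1$ depend only on $p$, and $K$ may increase from line to line.

**Step 1. The graph.** Let $\theta\in(0,1)$ attain the maximum defining $M$. Then
$$\theta-M=\theta^{p-1}(1+M\theta)>0.\tag{1.6}$$
Set $h_1=\theta/(Mm_p)$ and $h_2=-1/(\theta Mm_p)$. We have
$$1-m_ph_1=1-\frac\theta M<0,\qquad1-m_ph_2=1+\frac1{\theta M}>0,$$
$$1+\sigma_ph_1=1+M\theta>0,\qquad1+\sigma_ph_2=1-\frac M\theta>0.$$
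These signs persist with $m,\sigma$ in place of $m_p,\sigma_p$. Let $c_1=1$ and $c_2=\theta^p+K_0\eta$, and define
$$\Sigma_1=\sum_{l=1}^2c_l(1-mh_l),\qquad\Sigma_2=\sum_{l=1}^2c_l\phi(h_l)(1+\sigma h_l).$$
By (1.6), both sums vanish at $\eta=0$. The coefficient of $c_2$ in $\Sigma_2$ is negative, so we can fix $K_0$ such that
$$\Sigma_1=O(\eta),\qquad\Sigma_2\le-\eta.\tag{1.7}$$

On the half-lattice $\{(i,j)\in\mathbb Z^2:i\le0\}$ define
$$\rho=\eta^2(i+j),\qquad\tau=\eta^2(h_1i+h_2j),\qquad\ell=\rho+\sigma\tau.$$
Then
$$\tau\le h_2\rho,\qquad\ell=(1+\sigma h_2)\rho+\sigma\eta^2(h_1-h_2)i.\tag{1.8}$$
Let $\epsilon_1=(1,0)$ and $\epsilon_2=(0,1)$. Give the edge from $v$ to $v+\epsilon_l$ the weight
$$c_le^{\rho(v)-m\tau(v)}=c_le^{\ell(v)-(p-1)\tau(v)}.$$

Let $\Omega=\{v:\rho(v)<N,\ \ell(v)\ge-\sigma T\}$, which contains $o=(0,0)$. Keep only the edges with at least one endpoint in $\Omega$. Their endpoints outside $\Omega$ form a set $\Gamma_0$, on which $\rho=N$, and a set $\Gamma_1$, on which $\rho<N$ and $\ell<-\sigma T$. By (1.8), both $i$ and $i+j$ take $O(BN^4)$ values on $\Omega$. Thus the graph has at most $e^N$ edges. Each vertex of $\Omega$ is joined to $\Gamma_0$ by a path in the direction $\epsilon_2$.

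Denote the weights by $w_{vv'}$ and put
$$\Delta f(v)=\sum_{v'\sim v}w_{vv'}\,\phi(f(v')-f(v)).$$
We use the comparison principle: if $\Delta f\ge0\ge\Delta f'$ on $\Omega'\subset\Omega$, and $f\le f'$ at the neighbours of $\Omega'$ outside $\Omega'$, then $f\le f'$ on $\Omega'$. Indeed, a positive maximum of $f-f'$ would spread from a vertex to all its neighbours, and eventually leave $\Omega'$.

**Step 2. Three barriers.** Let $f=e^{a\rho+b\tau}$ and $t_l=a+bh_l$. At a vertex with four neighbours,
$$\Delta f=e^{\rho-m\tau}f^{p-1}\sum_lc_l\,\phi(e^{\eta^2t_l}-1)\Big(1-e^{-\eta^2(1-mh_l+(p-1)t_l)}\Big).$$
For bounded $t_l$, this is a positive multiple of
$$\sum_lc_l\,\phi(t_l)\big(1-mh_l+(p-1)t_l+O(\eta^2)\big).$$
We apply this formula to
$$V=e^\tau,\qquad U_1=e^{-K_1\eta\rho},\qquad U_2=e^{\eta\rho+K_1\eta^2\tau}.$$
Up to positive factors, the three resulting expressions are
$$\Sigma_2+O(\eta^2),\qquad-\Sigma_1+(p-1)K_1\eta(c_1+c_2)+O(\eta^2),$$
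$$\Sigma_1+(p-1)\eta\Big(c_1+c_2+K_1\sum_lc_lh_l(1-mh_l)\Big)+O(\eta^2).$$
Both numbers $h_l(1-mh_l)$ are negative and bounded away from zero. By (1.7), we can therefore fix $K_1$ such that
$$\Delta V\le0,\qquad\Delta U_1\ge0,\qquad\Delta U_2\le0.\tag{1.9}$$
At a vertex with $i=0$, the edge to $v+\epsilon_1$ is missing. Its term would be positive for $V$ and $U_2$, and negative for $U_1$. Hence (1.9) holds on all of $\Omega$.

**Step 3. The number $s$.** Let $\chi$ minimize $\sum w_{vv'}|\chi(v)-\chi(v')|^p$ subject to $\chi=0$ on $\Gamma_0$ and $\chi=1$ on $\Gamma_1$. Then $\Delta\chi=0$ on $\Omega$ and $0\le\chi\le1$. Set $s=\chi(o)$.

Every vertex satisfies $\tau\ge-T-(N+1)/\sigma$. Hence $K_1\eta^2\tau\ge-B_1$, where $B_1=K_1(B+1)$. In particular $e^{B_1}U_2\ge1$ on $\Gamma_0$, and comparison gives $1-\chi\le e^{B_1}U_2$.

Put $B_2=2B_1+2$. If $\rho\le-B_2N$, then (1.8) gives $U_2\le e^{\eta\rho/2}\le e^{-B_1-1}$, so $\chi\ge1/2$. On $\Omega'=\{v\in\Omega:\rho>-B_2N\}$, compare $\chi$ with
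$$\tfrac12e^{-K_1(B_2+1)}(U_1-e^{-K_1}).$$
This function vanishes on $\Gamma_0$ and is at most $1/2$ at all neighbours of $\Omega'$. It therefore lies below $\chi$ on $\Omega'$, and
$$s\ge s_0:=\tfrac12e^{-K_1(B_2+1)}(1-e^{-K_1}).$$

**Step 4. Properties (i) and (ii).** Define
$$\mathcal E(\xi,\zeta)=\frac1p\min\Big\{\sum_{\rm edges}w_{vv'}|f(v)-f(v')|^p:\ f|_{\Gamma_0}=0,\ f|_{\Gamma_1}=\xi,\ f(o)=\zeta\Big\}.$$
The minimizer $f=f_{\xi,\zeta}$ satisfies $\Delta f=0$ on $\Omega\setminus\{o\}$. By comparison, it is a Lipschitz function of $(\xi,\zeta)$ that vanishes at $(0,0)$.

The function $\mathcal E$ is convex and $p$-homogeneous. Freezing the free values of $f$ gives a $C^1$ function touching $\mathcal E$ from above. Hence $\mathcal E$ is $C^1$, and
$$\partial_1\mathcal E=-\sum_{v\in\Gamma_1}\Delta f(v),\qquad\partial_2\mathcal E=-\Delta f(o).$$

For $y,z\in E$, define $F_v\in E$ pointwise by $F_v=f_{y,z}(v)$. At almost every point, the family $(WF_v)_v$ is a competitor for $\mathcal E(Wy,Wz)$. Consequently
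$$p\int\mathcal E(Wy,Wz)\le\sum w_{vv'}\|WF_v-WF_{v'}\|^p\le\sum w_{vv'}\|F_v-F_{v'}\|^p=p\int\mathcal E(y,z),$$
which is (i).

Let $f_0=\xi\chi=f_{\xi,s\xi}$, and let $df$ denote the difference of $f$ along an edge. Summation by parts and (1.3) give
$$(\zeta-s\xi)\partial_2\mathcal E=\sum w\,(\phi(df)-\phi(df_0))(df-df_0)\ge2^{2-p}\sum w\,|d(f-f_0)|^p.$$
The path $(0,j)$, $0\le j\le N^3$, joins $o$ to $\Gamma_0$, and its weights are at least $\theta^p$. By Hölder's inequality, the last sum is at least $\theta^pN^{-3(p-1)}|\zeta-s\xi|^p$. This proves (ii).

**Step 5. Property (iii).** Put $c=\partial_1\mathcal E(1,s)\ge0$. Then $X=\sum_{\Gamma_1}(\Delta f-\Delta f_0)$. Changing both signs if necessary, assume $\zeta\ge s\xi$. Then $f\ge f_0$, and so $X\ge0$. Comparison with $|\xi|+|\zeta|V$ gives
$$|f|,\ |f_0|\le|\xi|+|\zeta|e^\tau.\tag{1.10}$$

For $0\le t\le T$, let $Z=\Gamma_1\cup\{v\in\Omega:\ell(v)<-\sigma t\}$. Since $o\notin Z$, we have $X=\sum_Z(\Delta f-\Delta f_0)$. In this sum the edges inside $Z$ cancel. The edges from $Z$ to $\Gamma_0$ contribute nonpositive terms, because $f\ge f_0$.

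Each remaining edge joins $Z$ to $\Omega\setminus Z$. At its endpoints $|\ell+\sigma t|\le1$, and hence $-\tau\le t+(N+1)/\sigma$. By (1.10) and the formula for the weights, its contribution is at most $Ke^{-\sigma t}(|\xi|e^{-\tau}+|\zeta|)^{p-1}$. Summing over at most $e^N$ edges, we obtain
$$0\le X\le e^{KN}e^{-\sigma t}(|\xi|e^t+|\zeta|)^{p-1}.$$
For $R>0$, the choice $e^{-t}=\max\{e^{-T},|\xi|/R\}$ gives the stated bound on $X$.

Finally, for $t=T$ the edges just estimated are all the edges at $\Gamma_1$. The same estimate, applied to $\chi$, gives $c\le e^{KN}e^{-\sigma T}e^{(p-1)T}=e^{KN+mT}$. $\square$

## 2. Main results

We first show that if a resolvent step barely reduces the distance to a zero, then a definite fraction of the way from that zero to the new point there is an approximate zero.

**Theorem 2.1.** *Let $p>2$ and $b>0$. There exist $s_0,D_0\in(0,1)$, depending only on $p$ and $b$, with the following property. Let $A$ be m-accretive on $E$ with $0\in A0$. Let $r>0$, $\|x\|\le1$ and $y=J_rx$. If $0<D\le D_0$ and $\|x\|^p-\|y\|^p\le D$, then some $s\in[s_0,1]$ satisfies*
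$$r\,\|sy-J_1(sy)\|^p\le D^{1/\kappa_p}\exp\big(-b\sqrt{\log(1/D)}\big).$$

*Proof.* Let $B\ge1$, to be chosen below. Apply Lemma 1.5 with
$$T=\frac1p\log\frac1D,\qquad N=\lceil\sqrt{T/B}\,\rceil.$$
This is permitted for small $D$. By Lemma 1.4 we may also assume that $q:=p/(1+\sigma)\in[2,p]$.

Put $w=x-y$ and $z=J_1(sy)$. Then $\|y\|,\|z\|\le1$, and the pairs $(y,w/r)$ and $(z,sy-z)$ belong to $A$. Property (i) with $W=J_t$ gives
$$\int\mathcal E(y,z)\le\int\mathcal E\big(y+tw/r,\ z+t(sy-z)\big),\qquad t>0.$$
Differentiate at $t=0$, using dominated convergence. Properties (ii) and (iii) then give
$$re^{-KN}\|z-sy\|^p\le\int w\,\partial_1\mathcal E(y,z)\le c\int w\phi(y)+\int|w|\,|X(y,z)|.\tag{2.1}$$

By accretivity, $\int w\phi(y)\ge0$. Hence (1.3) yields
$$\int w\phi(y)\le D,\qquad\int\big(|y|^{p-2}w^2+|w|^p\big)\le D/c_0.$$
Moreover, since $2\le q\le p$,
$$(|w||y|^\sigma)^q=|w|^q|y|^{p-q}\le|y|^{p-2}w^2+|w|^p.$$
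The exponent conjugate to $q$ is $p/m$, and $R=|y|+|z|$ has norm at most 2. By (iii) and Hölder's inequality, the right side of (2.1) is at most a constant depending on $p$ times
$$e^{KN}\big(e^{mT}D+e^{-\sigma T}D^{1/p}+D^{1/q}\big).$$
Each of the three terms in parentheses equals $D^{(1+\sigma)/p}=D^{1/\kappa_p}e^{-T/N}$. Thus, for some $K_2=K_2(p)$,
$$r\|z-sy\|^p\le D^{1/\kappa_p}e^{K_2N-T/N}.$$

Choose $B$ with $\sqrt B-K_2/\sqrt B>b\sqrt p$. As $D\to0$, the ratio $(T/N-K_2N)/\sqrt T$ tends to $\sqrt B-K_2/\sqrt B$. Since $pT=\log(1/D)$, the assertion follows. $\square$

**Theorem 2.2.** *Let the weights satisfy* (a)–(d). *Assume one of the following:*

(i) *$p>2$ and, for some $b>0$ and all large $n$, $r_n\ge\alpha_n^{1/\kappa_p}\exp\big(-b\sqrt{\log(1/\alpha_n)}\big)$;*

(ii) *$1<p\le2$ and $\alpha_n/r_n^2\to0$.*

*Then, for every admissible problem, the sequence* (1.1) *converges strongly to the selected solution.*

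*Proof.* The selected solution exists by Lemma 1.3 applied to $SJ_1$. After a translation we may assume $x^*=0$. Put
$$u=g(0),\qquad t_n=\frac{\gamma_n\lambda_n}{1-\alpha_n},\qquad T_n=(1-t_n)I+t_nSJ_{r_n}.$$
Conditions (a)–(d) give $0<\liminf t_n\le\limsup t_n<1$, and
$$x_{n+1}=\alpha_ng(x_n)+(1-\alpha_n)T_nx_n+\gamma_n\omega_n(Q_Ce_n-x_n).$$
The sequence $\{x_n\}$ is bounded, because (1.1) implies
$$\|x_{n+1}\|\le\max\{\|x_n\|,\|u\|/(1-\alpha)\}+\omega_n\|Q_Ce_n\|.$$

Following Suzuki [13], we pass to a constant anchor. Let $u_0=x_0$ and $u_{n+1}=\alpha_nu+(1-\alpha_n)T_nu_n$. Then
$$\|x_{n+1}-u_{n+1}\|\le(1-(1-\alpha)\alpha_n)\|x_n-u_n\|+\alpha\alpha_n\|u_n\|+O(\omega_n).$$
By Lemma 1.2, it suffices to prove that $u_n\to0$. This sequence is bounded, and after a dilation we may assume $\|u_n\|\le1$.

The descent argument that follows is standard; compare [12, Lemma 2.2]. Put $v_n=J_{r_n}u_n$ and $d_n=\|u_n\|^2-\|T_nu_n\|^2$. By Lemma 1.1,
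$$d_n\ge t_n(\|u_n\|^2-\|v_n\|^2)+t_n(1-t_n)\psi(\|u_n-Sv_n\|)\ge0\tag{2.2}$$
and
$$\|u_{n+1}\|^2\le(1-\alpha_n)\|u_n\|^2+\alpha_nb_n,\qquad b_n=2\langle u,Ju_{n+1}\rangle-(1-\alpha_n)\frac{d_n}{\alpha_n}.$$
By Lemma 1.2, it remains to show that $\limsup b_n\le0$.

Suppose that $b_n\ge\varepsilon>0$ along a subsequence, to which we now restrict. Then $d_n=O(\alpha_n)$. For $q=\max\{2,p\}$, (2.2) gives
$$\|u_n\|^q-\|v_n\|^q\le K\alpha_n\tag{2.3}$$
with some $K\ge1$. By (1.4) and (2.2), the differences $u_n-v_n$, $v_n-Sv_n$ and $u_{n+1}-v_n$ all tend to zero. The uniform continuity of $J$ now yields
$$\liminf\langle u,Jv_n\rangle\ge\varepsilon/2.\tag{2.4}$$

We claim that there are $s_n\in(0,1]$, bounded away from zero, such that $z_n=s_nv_n$ satisfies $z_n-J_1z_n\to0$.

In case (ii), take $s_n=1$. Since $v_n=J_1(v_n+(u_n-v_n)/r_n)$, (1.4) and (2.3) give
$$\|v_n-J_1v_n\|\le\|u_n-v_n\|/r_n=O(\sqrt{\alpha_n}/r_n)\to0.$$
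In case (i), apply Theorem 2.1 with $D=K\alpha_n$ and with $b+1$ in place of $b$. It gives
$$\|z_n-J_1z_n\|^p\le K^{1/\kappa_p}\exp\Big(b\sqrt{\log(1/\alpha_n)}-(b+1)\sqrt{\log(1/(K\alpha_n))}\Big)\to0.$$
This proves the claim.

We also have $z_n\in C$ and $z_n-Sz_n\to0$, by a familiar argument (see [3]). If $s_n<1$, the vectors
$$a_n=Sz_n/s_n,\qquad a_n'=(Sv_n-Sz_n)/(1-s_n)$$
have norm at most $\|v_n\|$. By (1.2),
$$s_n(1-s_n)\psi(\|a_n-a_n'\|)\le\|v_n\|^2-\|Sv_n\|^2\to0.$$
Hence $Sz_n-s_nSv_n=s_n(1-s_n)(a_n-a_n')\to0$. This difference is zero when $s_n=1$. Since $v_n-Sv_n\to0$, we get $z_n-Sz_n\to0$.

Thus $z_n-SJ_1z_n\to0$, and Lemma 1.3 gives $\limsup s_n\langle u,Jv_n\rangle\le0$. This contradicts (2.4). $\square$

**Theorem 2.3.** *Let $\dim E\ge2$.*

(i) *Let $p>2$ and $\nu_0>1/2$. There is an admissible problem with $F=\{0\}$ such that* (1.1) *converges to a point outside $F$ whenever* (a) *and* (b) *hold and, for all large $n$,*
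$$r_n\le\alpha_n^{1/\kappa_p}\exp\big(-(\log(1/\alpha_n))^{\nu_0}\big).\tag{2.5}$$

(ii) *Let $1<p\le2$. There is an admissible problem with $F=\{0\}$ such that* (1.1) *does not converge to $0$ whenever* (a) *and* (b) *hold and $r_n^2=O(\alpha_n)$.*

*Proof.* It suffices to work in $\ell_p^2$. Indeed, take disjointly supported unit vectors $f_1,f_2\in E$. The map $Px=\sum_i\langle x,Jf_i\rangle f_i$ is a norm-one projection onto their span $Y\cong\ell_p^2$, and $Jy$ annihilates $\ker P$ for $y\in Y$. If $A$ is m-accretive on $Y$, then $y\mapsto Ay+\ker P$ is m-accretive on $E$. It has the same domain and zeros, and its resolvents are $J_rP$. In both examples $C$ is a product of intervals, and $Q_C$ is $P$ followed by coordinatewise truncation.

(i) We may assume $\nu_0\le1$. Fix $\nu\in(1/2,\nu_0)$, and choose $k$ with $(k+1)(2-1/\nu)\ge3$. Constants denoted by $K$ may now depend on $p,\nu,k$.

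**Step 1. An inequality for two forms.** Put $\Theta=(Mm_p)^{p-1}/M$ and
$$P_0(a,b)=|a|^p+m_pb\phi(a)-\Theta a\phi(b)+\Theta\sigma_p|b|^p,\qquad P_1(a,b)=\Theta|b|^p-b\phi(a).$$
Applying (1.5) to $(a,Mm_pb)$ shows that $P_0\ge0$.

Suppose that $P_0(a,b)=0$ and $(a,b)\ne0$. Then $ab\ne0$. If $ab<0$, clearly $P_1(a,b)>0$. If $ab>0$, the equation $P_0=0$ forces $\Theta|b|^{p-1}>|a|^{p-1}$, and again $P_1(a,b)>0$.

By compactness, $P_0+\mu_0P_1$ is positive on the unit circle for some $\mu_0>0$. Taking convex combinations with $P_0$, we find $c>0$ such that
$$P_0+\mu P_1\ge c\mu(|a|^p+|b|^p),\qquad0\le\mu\le\mu_0.\tag{2.6}$$

**Step 2. An accretive vector field.** Let $s_1\in(0,1)$ be small. On the rectangle $\mathcal R=(0,s_1]\times(0,e^{-1}]$, with coordinates $(s,t)$, put
$$\tau=\log(1/t),\qquad\Psi=s\tau^\nu-s^{-k},\qquad H=\partial_s\Psi=\tau^\nu+ks^{-k-1},$$
and define
$$G=(G_1,G_2)=\big(t^{m_p}e^\Psi,\ -\Theta t^{-\sigma_p}H^{1-p}e^\Psi\big).$$
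Differentiation gives
$$\partial_sG_1=HG_1,\qquad t\partial_tG_1=(m_p-\mu)G_1,$$
$$\partial_sG_2=(1+\varepsilon_1)HG_2,\qquad t\partial_tG_2=-(\sigma_p+\mu-\varepsilon_2)G_2,$$
where
$$\mu=\nu s\tau^{\nu-1},\qquad\varepsilon_1=\frac{(p-1)k(k+1)}{s^{k+2}H^2},\qquad\varepsilon_2=\frac{(p-1)\nu\tau^{\nu-1}}H.$$
Write an arbitrary direction as $d=(a/H,tb)$, and apply $\phi$ coordinatewise. Since $t^{p-1}G_2=-\Theta H^{1-p}G_1$, we get
$$\langle DG\,d,\phi(d)\rangle=G_1H^{1-p}\big(P_0+\mu P_1-\Theta\varepsilon_1a\phi(b)-\Theta\varepsilon_2|b|^p\big).\tag{2.7}$$

We have $\mu\le s$, $H\ge s^{-k-1}$ and $\tau^{1-\nu}\le H^{1/\nu-1}$. Therefore
$$\frac{\varepsilon_2}\mu\le(p-1)s^k,\qquad\frac{\varepsilon_1}\mu\le Ks^{-k-3}H^{1/\nu-3}\le Ks^{(k+1)(2-1/\nu)-2}\le Ks.$$
By (2.6), we can fix $s_1$ so small that (2.7) is nonnegative throughout $\mathcal R$. Integration along segments shows that $G$ is accretive on $\mathcal R$.

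**Step 3. The operator.** For fixed $t$ we have $G(s,t)\to0$ as $s\to0$. Thus $G$ remains accretive when it is extended by zero to $\{0\}\times[0,e^{-1}]$.

Let $C=[0,s_1]\times[0,e^{-1}]$, and let $\mathcal N=\mathcal N_1\times\mathcal N_2$ be the product of the normal cone operators of the two intervals. It is accretive because each factor is monotone. Define the accretive operator
$$A=G+\mathcal N\qquad\text{on }\mathcal R\cup(\{0\}\times[0,e^{-1}]).$$

To see that $A$ is m-accretive, fix $r>0$ and $(\xi,\zeta)\in\mathbb R^2$. We solve $(\xi,\zeta)\in(I+rA)(s,t)$. If $\xi\le0$, take $s=0$ and let $t$ be the point of $[0,e^{-1}]$ nearest to $\zeta$.

Now let $\xi>0$. For each $s\in(0,s_1]$, the function $t\mapsto t+rG_2(s,t)$ is continuous and strictly increasing, and tends to $-\infty$ as $t\to0$. Hence there is a unique $t(s)\in(0,e^{-1}]$ with
$$\zeta\in t(s)+rG_2(s,t(s))+\mathcal N_2(t(s)),$$
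and $t(s)$ is continuous in $s$. Since $G_1\le Ke^{-s^{-k}}$, the continuous function $s+rG_1(s,t(s))$ tends to zero as $s\to0$. Either it takes the value $\xi$, or its value at $s_1$ is less than $\xi$, and then $\mathcal N_1(s_1)$ supplies the difference. So $A$ is m-accretive, with $\overline{D(A)}=C$.

**Step 4. The size of one step.** Let $0<\xi\le s_1$, $\Lambda=\log(1/r)\ge1$, and $J_r(\xi,0)=(s,t)$. By the preceding description,
$$0<s<\xi,\qquad\xi-s=rG_1(s,t),\qquad t\le r|G_2(s,t)|.$$
Since $H\ge1$ and $\Psi\le\tau^\nu$, it follows that
$$\log(\xi-s)\le-\Lambda-m_p\tau+\tau^\nu,\qquad(1+\sigma_p)\tau\ge\Lambda-\tau^\nu-\log\Theta.$$
If $\tau\le\Lambda$, substitute the second inequality into the first. If $\tau>\Lambda$, use $-m_p\tau+\tau^\nu\le-m_p\tau/(1+\sigma_p)+K$. Since $1+m_p/(1+\sigma_p)=\kappa_p$, both cases give
$$\xi-s\le\exp(-\kappa_p\Lambda+K\Lambda^\nu).\tag{2.8}$$

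**Step 5. The iteration.** Let $S(s,t)=(s,0)$ and $u=(s_1,0)$. Take $g\equiv u$ and $e_n=x_0=u$. The only point of $\operatorname{Fix}(S)$ in $D(A)$ is the origin, so $F=\{0\}$. The iterates have the form $x_n=(\xi_n,0)$ with $0<\xi_n\le s_1$.

Put $\ell_n=\log(1/\alpha_n)$. By (2.5), $\log(1/r_n)\ge\ell_n/\kappa_p+\ell_n^{\nu_0}$. The right side of (2.8) is eventually decreasing in $\Lambda$. At step $n$ it is therefore at most
$$\alpha_n\exp\big(-\kappa_p\ell_n^{\nu_0}+K(2\ell_n)^\nu\big)=o(\alpha_n).$$
Consequently (1.1) gives
$$0\le s_1-\xi_{n+1}\le(1-\alpha_n)(s_1-\xi_n)+o(\alpha_n).$$
By Lemma 1.2, $x_n\to u\notin F$.

(ii) We adapt the rotation example of [12]. Let $A(a,b)=(Ma+b,\,Mb-a)$. This operator is invertible, and it is m-accretive by (1.5). Lemma 1.4 provides a unit vector $u$ with $\langle Au,Ju\rangle=0$. Let $Sx=\langle x,Ju\rangle u$, $g\equiv u$ and $e_n=x_0=u$. Then $F=\{0\}$, and a direct computation gives
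$$SJ_ru=\Big(1-\frac{(1+M^2)r^2}{(1+Mr)^2+r^2}\Big)u.$$
Since $M\le1$, we obtain $x_n=\xi_nu$ with $0\le\xi_n\le1$ and
$$\xi_{n+1}\ge\xi_n+\alpha_n(1-\xi_n)-2r_n^2\xi_n.$$
If $\xi_n\to0$, then $\xi_{n+1}\ge\xi_n+\alpha_n/2$ for all large $n$, which is impossible. $\square$

Combining Theorems 2.2 and 2.3, we obtain the following results. We say that a choice of parameters *always converges* if (1.1) converges strongly to the selected solution for every admissible problem in $E$.

**Corollary 2.4.** *Let $\dim E\ge2$, assume* (a)–(d), *and let $\kappa,\nu>0$.*

(i) *For $p>2$, the choice $r_n=\alpha_n^{1/\kappa}$ always converges if and only if $\kappa\ge\kappa_p$.*

(ii) *For $p>2$, the choice $r_n=\alpha_n^{1/\kappa_p}\exp(-(\log(1/\alpha_n))^\nu)$ always converges if and only if $\nu\le1/2$.*

(iii) *For $1<p\le2$, the choice $r_n=\alpha_n^{1/\kappa}$ always converges if and only if $\kappa>2$.*

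**Corollary 2.5.** *Let $p=4$ or $p=6$, let $\dim E\ge2$, and assume* (a)–(d) *with $\alpha_n=1/(n+2)$. For $a>0$, the choice $r_n=(n+2)^{-a}$ always converges if and only if $a\le1/3$.*

*Proof.* With $v=t^{-1}-t$, the quotient defining $M_p$ equals $v/(v^2+2)$ for $p=4$ and $v/(v^2+1)$ for $p=6$. Hence $M_4^2=1/8$ and $M_6^2=1/4$, which give $\kappa_4=\kappa_6=3$. $\square$

**Remark 2.6.** In $L^p$, Theorem 2.2 removes from [8, Theorem 2.1] the conditions on the increments of $\delta_n$ and $\lambda_n$. It also replaces $r_n\to r>0$ by a lower bound on $r_n$, and Theorem 2.3 shows how far that bound can be lowered. We make no claim for general uniformly smooth spaces.

Since $M_p\to1$ as $p\to\infty$, the exponent $\kappa_p$ returns to the Hilbert space value 2, although the power type of the modulus of convexity tends to infinity. For $p>2$ our results leave undecided the corrections that grow faster than $\sqrt{\log(1/\alpha_n)}$ but more slowly than every higher power of the logarithm.
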